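# ON COPOSITIVE Z-TRANSFORMATIONS AND CONES OF CONSTANT WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A result of Gowda, extending one of Tao, says that a copositive **Z**-transformation on a self-dual cone in a Euclidean space is monotone. In this paper, all closed convex cones with this property are determined, in real Hilbert spaces of any dimension at least two. Apart from the whole space and half-spaces, they are the proper cones of constant angular width at least $\pi/2$. Among proper cones, these are also exactly the ones on which every positive operator has its norm determined by its values on the cone. For an arbitrary proper cone, the best constant comparing the norm of a positive operator with its norm on the cone is computed from the maximal angles of the cone and its dual. Applications are given to Lyapunov inequalities and to copositive and completely positive cones.

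**Key words.** **Z**-transformation, Copositivity, Monotonicity, Constant width, Positively attained norm, Copositive and completely positive cones.

**AMS subject classifications.** 15B48, 34D20, 47B60, 52A55.

## 1. Introduction.

Let $K$ be a closed convex cone in a real Hilbert space $H$, with dual cone $K^*$. A bounded linear transformation $L$ on $H$ is called a **Z**-*transformation* on $K$, written $L\in\mathbf Z(K)$, when

$$[\,x\in K,\ y\in K^*,\ \langle x,y\rangle=0\,]\ \Rightarrow\ \langle Lx,y\rangle\le 0. \tag{1.1}$$

It is *copositive* on $K$ if $\langle Lx,x\rangle\ge0$ for all $x\in K$, and *monotone* if this holds for all $x\in H$. Each notion has a meaning for the system $\dot x+Lx=0$. Condition (1.1) keeps trajectories in $K$ [4], [16]. Copositivity then says that the norm does not increase along the trajectories in $K$, and monotonicity says the same of all trajectories.

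In finite dimensions, Gowda [6, Corollary 6.5] proved that the eigenvalues of a copositive **Z**-transformation on a proper cone have nonnegative real parts. Extending a result of Tao [19] on symmetric cones, he also showed that every self-dual cone has the following property:

**(M)** *Every $L\in\mathbf Z(K)$ that is copositive on $K$ is monotone.*

His proof uses self-duality to place $L+L^*$ in $\mathbf Z(K)$. We ask which cones have (M), a question that appears not to have been considered.

The answer involves two angles. For a proper cone $K$, define the *maximal angle* and the *width* by

$$\theta(K):=\sup\{\angle(u,v):u,v\in K\setminus\{0\}\},\qquad \omega(K):=\pi-\theta(K^*). \tag{1.2}$$

Thus $\omega(K)$ is the infimum of the openings of the wedges containing $K$. One always has $\omega(K)\le\theta(K)$, and we say that $K$ has *constant width* when equality holds. The self-dual cones are the cones of constant width $\pi/2$. For a proper cone in a space of dimension at least two, we prove the equivalence of the following statements (Theorem 4.4 and Corollary 5.2):

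(i) $K$ has property (M).

(ii) $K$ has constant width, and this width is at least $\pi/2$.

(iii) Every bounded linear $T$ with $T(K)\subseteq K$ satisfies $\|T\|=\|T\|_+$, where $\|T\|_+:=\sup\{\|Tx\|:x\in K,\ \|x\|=1\}$.

If copositivity is assumed on both $K$ and $K^*$, the restriction on the angle disappears and one obtains a characterization of constant width itself (Theorem 4.2).

In the theory of ordered Banach spaces, (iii) is known as *positive attainment* of the operator norm. Batty and Robinson [2, Proposition 1.7.8] and Messerschmidt [14, Theorem 4.6] give one necessary condition and several sufficient conditions for it. For a proper cone in a Hilbert space, the necessary condition reads $K^*\subseteq K$, while the sufficient conditions can hold only if $K=K^*$. Item (ii) closes this gap. More generally, for operators mapping a proper cone $K_1$ into a nonzero closed convex cone $K_2$, we show (Theorem 5.1) that the best constant in $\|T\|\le\kappa\|T\|_+$ is

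$$\kappa=\max\left\{\frac1{\sin\min\{\omega(K_1),\pi/2\}},\ \frac{\sin(\theta(K_2)/2)}{\sin(\omega(K_1)/2)}\right\}. \tag{1.3}$$

The geometric notions used here are established ones. Maximal angles were studied by Iusem and Seeger [10], [11]. Spherical bodies of constant width were studied by Lassak [12] and by Lassak and Musielak [13], and those of width $\pi/2$ by Han and Nishimura [8]. Closely related classes of cones appear in recent work of Seeger and Torki [17], [18]. Our contribution is the link between this geometry and properties (i) and (iii), together with formula (1.3).

The paper is arranged as follows. Section 2 collects the background. Section 3 develops a substitute for the Moreau decomposition and uses it to recognize constant width. Property (M) is treated in Section 4 and norms of positive operators in Section 5. Section 6 contains the applications.

## 2. Preliminaries.

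In what follows, $H$ is a real Hilbert space with $2\le\dim H\le\infty$, and all linear transformations are bounded. We write $u\otimes v$ for the map $x\mapsto\langle v,x\rangle u$. A closed convex cone $K$ is *proper* if $K\cap-K=\{0\}$ and $K-K=H$. We put
$$K^*:=\{y:\langle y,x\rangle\ge0\ \ \forall x\in K\},\qquad \Pi(K):=\{T:T(K)\subseteq K\}.$$
Note that $\lambda I-T\in\mathbf Z(K)$ whenever $T\in\Pi(K)$ and $\lambda\in\mathbb R$.

Let $P_K$ be the metric projection onto $K$. By Moreau's theorem [15],

$$P_Kx-x\in K^*,\qquad \langle P_Kx,\,P_Kx-x\rangle=0. \tag{2.1}$$

Consequently,

$$\|P_Kx\|=\max\{\langle x,u\rangle:u\in K,\ \|u\|\le1\}. \tag{2.2}$$

For a proper cone $K$, define
$$N(x):=\min\{\|p\|+\|q\|:p,q\in K,\ x=p-q\}.$$
The minimum exists by weak compactness, and $N$ is a norm that agrees with $\|\cdot\|$ on $K\cup-K$. Because $K$ is closed and $K-K=H$, there is a constant $M$ such that

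$$N(x)\le M\|x\|\qquad(x\in H); \tag{2.3}$$

see [1, Lemma 1]. The dual of a proper cone is pointed and spans a dense subspace, so $\omega(K)<\pi$.

**Proposition 2.1.** *Let $K$ be proper, and let $f_0\ne g_0$ be unit vectors in $K^*$ with $\angle(f_0,g_0)=\pi-\omega_0$. Put $s_0=\sin(\omega_0/2)$ and $c_0=\cos(\omega_0/2)$, and write*
$$f_0=s_0e+c_0d,\qquad g_0=s_0e-c_0d$$
*with $e,d$ orthonormal. Then:*

(i) *$c_0|\langle d,x\rangle|\le s_0\langle e,x\rangle$ for all $x\in K$.*

(ii) *$s_0N(d)\ge1$. In particular, $\omega(K)>0$.*

(iii) *If $\omega_0\le\pi/2$, then $0<\|P_Kf_0\|\le\sin\omega_0$.*

*Proof.* Item (i) restates $f_0,g_0\in K^*$. Squaring it gives $|\langle d,x\rangle|\le s_0\|x\|$ on $K$. Hence $1=\langle d,d\rangle\le s_0N(d)$, and $s_0\ge1/M$ by (2.3). For (iii), let $x\in K$. Then
$$0\le\langle f_0,x\rangle\le\langle f_0+(\cos\omega_0)g_0,\,x\rangle\le(\sin\omega_0)\|x\|.$$
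Now use (2.2), noting that $f_0$ cannot vanish on all of $K$. ∎

Next we recall some spherical geometry. Suppose $3\le\dim H<\infty$. Then $\theta(K)$ and $\omega(K)$ are the diameter and the thickness of the intersection of the proper cone $K$ with the unit sphere. They coincide exactly when this body has constant width in the usual sense; see [12, Theorem 3 and Proposition 1] and [13, Theorem 4]. Call $K$ *smooth* if it has only one supporting hyperplane at each nonzero boundary point, and *strictly convex* if its boundary contains no two-dimensional convex cone. The following result is needed only in Section 6.

**Proposition 2.2.** ([13, Proposition 1 and Theorem 2]) *Let $3\le\dim H<\infty$, and let $K$ be a proper cone of constant width $\varphi$. If $\varphi>\pi/2$, then $K$ is smooth. If $\varphi<\pi/2$, then $K$ is strictly convex.*

## 3. Balanced vectors and constant width.

In this section, $K$ is proper and $\Omega:=H\setminus(K\cup-K)$. We call $\xi\in H$ *balanced* if
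$$\|P_K\xi\|=\|P_K(-\xi)\|=1.$$
With a balanced vector we always associate
$$a:=P_K\xi,\qquad b:=P_K(-\xi),\qquad f:=b+\xi,\qquad g:=a-\xi.$$
By (2.1),

$$f,g\in K^*,\qquad\langle a,g\rangle=\langle b,f\rangle=0,\qquad\langle\xi,a\rangle=1=-\langle\xi,b\rangle. \tag{3.1}$$

For a self-dual cone, the next result reduces to the Moreau decomposition.

**Proposition 3.1.** *For each $x\in\Omega$ there are a balanced vector $\xi$ and numbers $\alpha,\beta>0$ with*

$$x=\alpha a-\beta b, \tag{3.2}$$

*and $N(x)=\langle\xi,x\rangle$.*

*Proof.* Write a minimizing decomposition of $x$ as $\alpha u-\beta v$, with unit vectors $u,v\in K$ and $\alpha+\beta=N(x)$. Since $x\in\Omega$, both coefficients are positive. By (2.3) and the Hahn–Banach theorem, there is $\xi$ with $\langle\xi,x\rangle=N(x)$ and $|\langle\xi,y\rangle|\le N(y)$ for all $y$.

In particular, $|\langle\xi,y\rangle|\le\|y\|$ on $K$. The equality $\langle\xi,x\rangle=\alpha+\beta$ then forces $\langle\xi,u\rangle=1=-\langle\xi,v\rangle$. By (2.2), $\xi$ is balanced. Finally, $1=\langle\xi,u\rangle\le\langle a,u\rangle$ gives $u=a$, and likewise $v=b$. ∎

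Let $\xi$ be balanced. By (3.1) and pointedness, $a\ne\pm b$. Put $\varphi:=\angle(a,b)$, $s:=\sin(\varphi/2)$ and $c:=\cos(\varphi/2)$. There are orthonormal vectors $e,d$ and, by (3.1), a vector $m$ orthogonal to both, such that

$$a=ce+sd,\qquad b=ce-sd,\qquad \xi=\frac ds+m. \tag{3.3}$$

It follows that

$$f=ce+h,\qquad g=ce-h,\qquad\text{where } h:=\frac{c^2}{s}\,d+m. \tag{3.4}$$

Hence $\langle a,f\rangle=\langle b,g\rangle=2c^2>0$. Every vector of the form (3.2) with $\alpha,\beta>0$ therefore lies in $\Omega$, because its inner products with $f$ and $g$ have opposite signs.

Moreover, $\tan(\angle(f,g)/2)=\|h\|/c\ge c/s$, so

$$\omega(K)\le\pi-\angle(f,g)\le\varphi\le\theta(K). \tag{3.5}$$

The middle inequality is an equality exactly when $m=0$. In that case we call $\xi$ *planar*, and direct calculation gives

$$\|\xi\|=\frac1s,\qquad a-b=\frac{2\xi}{\|\xi\|^2}, \tag{3.6}$$

$$\begin{aligned}2s^2f&=a-(\cos\varphi)b,&\qquad 2s^2g&=b-(\cos\varphi)a,\\ 2c^2a&=f+(\cos\varphi)g,&\qquad 2c^2b&=g+(\cos\varphi)f.\end{aligned} \tag{3.7}$$

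Proposition 3.1 and the next theorem are modeled on two classical facts about Euclidean convex bodies. Every point of such a body lies on an affine diameter [7], and constant width can be recognized from double normals [3].

**Theorem 3.2.** *A proper cone has constant width if and only if all of its balanced vectors are planar.*

*Proof.* If $\omega(K)=\theta(K)$, then (3.5) shows that every balanced vector is planar. Conversely, assume that every balanced vector is planar. All proper cones in the plane have constant width, so let $\dim H\ge3$.

*Step 1: $\|\xi\|$ is a locally constant function of $x\in\Omega$.* Take two representations $x=\alpha a-\beta b$ and $x'=\alpha'a'-\beta'b'$ with positive coefficients, coming from balanced vectors $\xi$ and $\xi'$. Since $a'-\xi'$ and $b'+\xi'$ lie in $K^*$,
$$\langle\xi-\xi',x\rangle\ge\alpha(1-\langle a,a'\rangle)+\beta(1-\langle b,b'\rangle)=\frac\alpha2\|a-a'\|^2+\frac\beta2\|b-b'\|^2.$$
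In the same way, $\langle\xi'-\xi,x'\rangle\ge0$. Put $\mu:=\min\{\alpha,\beta\}$. Adding the two inequalities and using (3.6), we get
$$\langle\xi-\xi',x-x'\rangle\ge\frac\mu4\|(a-b)-(a'-b')\|^2=\mu\,\frac{\|\xi-\xi'\|^2}{\|\xi\|^2\|\xi'\|^2}.$$
By (2.2), $|\langle\xi,u\rangle|\le\|u\|$ on $K$. Thus $\|\xi\|^2\le N(\xi)\le M\|\xi\|$, and every balanced vector has norm at most $M$. Consequently,

$$\|\xi-\xi'\|\le\frac{M^4}{\mu}\|x-x'\|. \tag{3.8}$$

Also $\langle\xi',a-b\rangle\le2$, which by (3.6) says that $\langle\xi,\xi'\rangle\le\|\xi\|^2$. By symmetry, $\langle\xi,\xi'\rangle\le\|\xi'\|^2$. Expanding $\|\xi-\xi'\|^2$ and applying (3.8), we obtain
$$\bigl|\,\|\xi\|^2-\|\xi'\|^2\bigr|\le\|\xi-\xi'\|^2\le\frac{M^8}{\mu^2}\|x-x'\|^2.$$
Here $\mu$ does not depend on $x'$. So $x\mapsto\|\xi\|^2$ is a well-defined function on the open set $\Omega$, and its Fréchet derivative is zero at every point. It is therefore locally constant.

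*Step 2: $\Omega$ is connected.* Fix $0\ne k\in K$. Any two points of $\Omega$ lie in a three-dimensional subspace $W$ containing $k$. Choose a linear functional $\ell$ on $W$ that is positive on $(K\cap W)\setminus\{0\}$ and has $\ell(k)=1$. The punctured plane $\ker\ell\setminus\{0\}$ is connected and lies in $\Omega$.

Let $x\in\Omega\cap W$ with $\ell(x)>0$, and consider the segment $x-tk$, $0\le t\le\ell(x)$. It avoids $K$, since otherwise $x\in K$. In particular it avoids $0$, and as $\ell\ge0$ on it, it avoids $-K$. Hence it joins $x$ to the punctured plane within $\Omega$. The case $\ell(x)<0$ is symmetric.

Every balanced vector occurs in a representation of a point of $\Omega$, namely of $a-b$. By Steps 1 and 2, all balanced vectors thus have the same norm $1/s$ and the same angle $\varphi$.

*Step 3: $\varphi\le\omega(K)$.* Proposition 3.1 gives $N(x)\le\|x\|/s$ on $\Omega$, and this inequality is trivial on $K\cup-K$. Proposition 2.1(ii) now yields $s\le\sin(\omega_0/2)$ for every pair $f_0,g_0$ considered there. Take the infimum over these pairs.

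*Step 4: $\theta(K)\le\varphi$.* Let $u\ne v$ be unit vectors in $K$ at angle $2\eta$. Write
$$u=(\cos\eta)e_0+(\sin\eta)d_0,\qquad v=(\cos\eta)e_0-(\sin\eta)d_0$$
with $e_0,d_0$ orthonormal, and let $y_\tau:=(\cos\tau)d_0+(\sin\tau)e_0$. Since $e_0\in K$ and $-e_0\notin K$, the continuous function $\|P_Ky_\tau\|-\|P_K(-y_\tau)\|$ is positive at $\tau=\pi/2$ and negative at $\tau=-\pi/2$. Choose a zero $\tau$ between these values, and let $\rho$ be the common value of the two norms.

We claim that $\rho\ge\sin\eta$. If $0\le\tau\le\pi/2-\eta$, then $\rho\ge\langle y_\tau,u\rangle=\sin(\tau+\eta)\ge\sin\eta$. If $\tau>\pi/2-\eta$, then $y_\tau\in K$ and $\rho=1$. For $\tau<0$, use $-y_\tau$ and $v$ instead.

The vector $y_\tau/\rho$ is balanced, so $\rho=s$. Hence $2\eta\le\varphi$.

Steps 3 and 4, together with (3.5), give $\omega(K)=\theta(K)$. ∎

## 4. Copositivity and monotonicity of Z-transformations.

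All our counterexamples to monotonicity rest on the following observation.

**Proposition 4.1.** *Let $T$ have finite rank. Suppose that the largest eigenvalue $\nu$ of $(T+T^*)/2$ is positive and simple, with eigenvector $z$. Let $Q\neq\{0\}$ be a closed cone, not necessarily convex, with $z,-z\notin Q$. Then for some $\lambda>0$, the transformation $\lambda I-T$ is copositive on $Q$ but not monotone.*

*Proof.* Assume $\|z\|=1$. There is $\nu'\in[0,\nu)$ such that $\langle Tx,x\rangle\le\nu'+(\nu-\nu')\langle x,z\rangle^2$ for all unit vectors $x$. Both $z$ and $-z$ have positive distance from $Q$. So the supremum of $\langle x,z\rangle^2$ over the unit vectors of $Q$ is less than one, and any $\lambda<\nu$ sufficiently close to $\nu$ will do. ∎

**Theorem 4.2.** *For a proper cone $K$, the following are equivalent:*

(a) *Every $L\in\mathbf Z(K)$ that is copositive on both $K$ and $K^*$ is monotone.*

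(b) *Item (a) holds for the transformations $L=\lambda I-T$ with $\lambda>0$ and $T\in\Pi(K)$ of rank at most two.*

(c) *$K$ has constant width.*

*Proof.* Clearly (a) implies (b).

(b) $\Rightarrow$ (c). Suppose (c) fails. By Theorem 3.2, there is a balanced vector with $m\ne0$. By (3.3) and (3.4), the transformation $T:=a\otimes f+b\otimes g\in\Pi(K)$ equals
$$2c^2\,e\otimes e+2s\,d\otimes h.$$
As $e$ is orthogonal to $d$ and $h$, the nonzero eigenvalues of $(T+T^*)/2$ are $2c^2$ and $c^2\pm s\|h\|$. Since $m\ne0$, we have $s\|h\|>c^2$. So the largest eigenvalue is $c^2+s\|h\|$, it is simple, and its eigenvector is $z=d+h/\|h\|$. Now
$$\langle z,f\rangle=-\langle z,g\rangle=\langle z,h\rangle>0,\qquad\langle z,a\rangle=-\langle z,b\rangle=s\langle z,d\rangle>0.$$
The first relation shows that $\pm z\notin K$, and the second that $\pm z\notin K^*$. Proposition 4.1 with $Q=K\cup K^*$ shows that (b) fails.

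(c) $\Rightarrow$ (a). Let $L$ be as in (a). We must prove $\langle Lx,x\rangle\ge0$, and may assume that $\pm x\notin K\cup K^*$. Write $x=\alpha a-\beta b$ as in (3.2). The corresponding balanced vector is planar. By (3.1) and the **Z**-property,

$$\langle La,g\rangle\le0,\qquad\langle Lb,f\rangle\le0. \tag{4.1}$$

Suppose first that $\cos\varphi\le0$. The first line of (3.7) turns (4.1) into
$$\langle La,b\rangle\le(\cos\varphi)\langle La,a\rangle\le0,\qquad\langle Lb,a\rangle\le(\cos\varphi)\langle Lb,b\rangle\le0.$$
Therefore
$$\langle Lx,x\rangle=\alpha^2\langle La,a\rangle+\beta^2\langle Lb,b\rangle-\alpha\beta\bigl(\langle La,b\rangle+\langle Lb,a\rangle\bigr)\ge0.$$

Suppose now that $\cos\varphi>0$. The second line of (3.7) turns (4.1) into
$$\langle Lf,g\rangle\le-(\cos\varphi)\langle Lg,g\rangle\le0,\qquad\langle Lg,f\rangle\le-(\cos\varphi)\langle Lf,f\rangle\le0.$$
The vector $x$ lies in the span of $f$ and $g$, and $\pm x\notin K^*$. Hence $x=\alpha'f-\beta'g$ with $\alpha'\beta'>0$. Expanding as before gives $\langle Lx,x\rangle\ge0$. ∎

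To pass to property (M), we use transformations of rank one.

**Proposition 4.3.** *Let $K\ne\{0\}$ be a closed convex cone. Suppose that $\lambda I-T$ is monotone whenever it is copositive on $K$, $\lambda>0$, and $T\in\Pi(K)$ has rank one. Then $K^*\subseteq K$. If $K$ is not pointed, then $K\cup-K=H$.*

*Proof.* For unit vectors $u,v$ with $\langle u,v\rangle\ge0$, the symmetric part of $u\otimes v$ has the simple largest eigenvalue $(1+\langle u,v\rangle)/2$, with eigenvector $u+v$. For such vectors, Proposition 4.1 gives

$$u\otimes v\in\Pi(K)\ \Rightarrow\ u+v\in K\cup-K. \tag{4.2}$$

Take unit vectors $u\in K$ and $v\in K^*$. Since $\langle u+v,v\rangle>0$, (4.2) gives $u+v\in K$. Replacing $u$ by $(u+v)/\|u+v\|$ halves its angle with $v$. Repeating this and using closedness, we get $v\in K$.

If $u\in K\cap-K$ is a unit vector, then $u\otimes v\in\Pi(K)$ for every unit vector $v\perp u$. By (4.2), $u^\perp\subseteq K\cup-K$. As $K+\mathbb Ru=K$, it follows that $K\cup-K=H$. ∎

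We can now answer the question of the Introduction.

**Theorem 4.4.** *A closed convex cone $K$ in $H$ has property* (M) *if and only if one of the following holds:*

(a) *$K$ is $H$ or a closed half-space.*

(b) *$K$ is a proper cone of constant width at least $\pi/2$.*

*If $K\ne\{0\}$ fails* (M), *then the failure occurs for some $L=\lambda I-T$ with $\lambda>0$ and $T\in\Pi(K)$ of rank at most two.*

*Proof.* In case (a), copositivity on $K$ is the same as monotonicity. In case (b), $\theta(K^*)\le\pi/2$, that is, $K^*\subseteq K^{**}=K$. So (M) follows from Theorem 4.2.

The cone $\{0\}$ fails (M), as $L=-I$ shows. Let $K\ne\{0\}$, and assume (M) for the special transformations in the statement. Proposition 4.3 gives $K^*\subseteq K$, and then $K-K=H$ by (2.1). If $K$ is pointed, it is therefore proper with $\omega(K)\ge\pi/2$, and Theorem 4.2 gives (b).

If $K$ is not pointed, then $K\cup-K=H$. Unless $K=H$, the cone $K$ lies in a closed half-space. The interior of that half-space misses $-K$ and so lies in $K$. This gives (a). ∎

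**Example 4.5.** A circular cone of half-angle $\eta\in(0,\pi/2)$ has constant width $2\eta$, so it has (M) exactly when $\eta\ge\pi/4$. The cone in $\mathbb R^3$ over a spherical Reuleaux triangle of width $\delta<\pi/2$ has constant width $\delta$ [13]. Its dual has constant width $\pi-\delta$. This dual has (M), although it is neither self-dual nor circular.

**Example 4.6.** The inclusion $K^*\subseteq K$ does not suffice for (M). It holds for $K=\{(t,x,y):|x|\le t,\ |y|\le t\}$. Let $T(t,x,y)=(t,x,x)$ and $L=9I-8T\in\mathbf Z(K)$. The quadratic form of $L$ is
$$t^2+x^2+9y^2-8xy=(t^2-x^2)+2(x-2y)^2+y^2.$$
It is nonnegative on $K$, but equals $-3$ at $(0,2,1)$.

**Remark 4.7.** Sufficiency in case (b) of Theorem 4.4 does not need linearity. Let $F:H\to H$ satisfy
$$\langle F(u)-F(v),u-v\rangle\ge0\quad\text{and}\quad\langle F(u)-F(v),y\rangle\le0$$
whenever $u-v\in K$, $y\in K^*$ and $y\perp u-v$. Then the first inequality holds for all $u,v\in H$.

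Indeed, if $u-v=\alpha a-\beta b$ as in (3.2), put $w:=v+\alpha a=u+\beta b$, $p:=F(w)-F(v)$ and $q:=F(w)-F(u)$. As in the proof of Theorem 4.2, $\langle p,a\rangle\ge0\ge\langle p,b\rangle$ and $\langle q,b\rangle\ge0\ge\langle q,a\rangle$. Hence $\langle p-q,\alpha a-\beta b\rangle\ge0$.

## 5. Norms of positive operators.

Let $K_1$ be a proper cone in $H$, and let $K_2$ be a nonzero closed convex cone in any real Hilbert space $H_2$. We define $\theta(K_2)\in[0,\pi]$ by (1.2). For $T:H\to H_2$, let $\|T\|_+$ be the supremum of $\|Tx\|$ over the unit vectors of $K_1$. Denote by $\kappa(K_1,K_2)$ the least $\kappa$ such that
$$T(K_1)\subseteq K_2\ \Rightarrow\ \|T\|\le\kappa\|T\|_+,$$
and write $\kappa(K):=\kappa(K,K)$.

**Theorem 5.1.** *With $K_1$ and $K_2$ as above, put $\omega:=\omega(K_1)$, $\bar\omega:=\min\{\omega,\pi/2\}$ and $\theta:=\theta(K_2)$. Then*
$$\kappa(K_1,K_2)=\max\left\{\frac1{\sin\bar\omega},\ \frac{\sin(\theta/2)}{\sin(\omega/2)}\right\}.$$

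*Proof.* Call the right-hand side $\kappa_0$. Let $T(K_1)\subseteq K_2$ and $\|T\|_+\le1$. We show that $\|Tx\|\le\kappa_0\|x\|$. This is clear for $x\in K_1\cup-K_1$, so let $x=\alpha a-\beta b$ as in (3.2). Put
$$q_\psi(\alpha,\beta):=\alpha^2+\beta^2-2\alpha\beta\cos\psi=(\alpha-\beta)^2+4\alpha\beta\sin^2(\psi/2).$$
By (3.5), $\|x\|^2\ge q_\omega(\alpha,\beta)$.

The vectors $\alpha Ta$ and $\beta Tb$ lie in $K_2$, so $\|Tx\|^2\le q_\theta(\alpha\|Ta\|,\beta\|Tb\|)$. The convex function $q_\theta$ attains its maximum over $[0,\alpha]\times[0,\beta]$ at a vertex. Thus
$$\|Tx\|^2\le\max\{\alpha^2,\ \beta^2,\ q_\theta(\alpha,\beta)\}.$$
Completing a square gives
$$q_\omega(\alpha,\beta)\ge q_{\bar\omega}(\alpha,\beta)\ge(\sin^2\bar\omega)\max\{\alpha^2,\beta^2\}.$$
The second expression for $q_\psi$ gives $q_\theta(\alpha,\beta)\le\kappa_0^2\,q_\omega(\alpha,\beta)$. Hence $\|Tx\|\le\kappa_0\|x\|$.

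For the reverse inequality, take $f_0,g_0\in K_1^*$ and the accompanying notation from Proposition 2.1, with $\omega_0$ arbitrarily close to $\omega$. Let $u\in K_2$ be a unit vector. The operator $u\otimes f_0$ maps $K_1$ into $K_2$ and has norm one, so $\kappa(K_1,K_2)\ge1$. If $\omega<\pi/2$, we can take $\omega_0<\pi/2$, and then $\|u\otimes f_0\|_+\le\sin\omega_0$ by Proposition 2.1(iii). In all cases, $\kappa(K_1,K_2)\ge1/\sin\bar\omega$.

The second entry of the maximum matters only if $\theta>\omega$. In that case choose unit vectors $u,v\in K_2$ at an angle $\theta_0>\omega_0$ arbitrarily close to $\theta$. Put $s_1:=\sin(\theta_0/2)$ and
$$T:=\frac{u\otimes f_0+v\otimes g_0}{2s_0c_0}.$$
Then $T(K_1)\subseteq K_2$. With $t=\langle e,x\rangle$ and $r=\langle d,x\rangle$,
$$Tx=\frac t{c_0}\,\frac{u+v}2+\frac r{s_0}\,\frac{u-v}2,\qquad\|Tx\|^2=t^2+r^2+(s_1^2-s_0^2)\left(\frac{r^2}{s_0^2}-\frac{t^2}{c_0^2}\right).$$
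By Proposition 2.1(i), $\|T\|_+\le1$, whereas $\|Td\|=s_1/s_0$. Let $\omega_0\to\omega$ and $\theta_0\to\theta$. ∎

**Corollary 5.2.** *With $K_1$ and $K_2$ as above, $\|T\|=\|T\|_+$ for every $T$ with $T(K_1)\subseteq K_2$ if and only if*
$$\omega(K_1)\ge\max\{\theta(K_2),\pi/2\}.$$
*In particular, a proper cone $K$ satisfies $\kappa(K)=1$ if and only if it has property* (M).

**Remark 5.3.** (i) For $K_2=H_2$, the constant is $1/\sin(\omega/2)$. This case is essentially the relation between modulability and the maximal angle of the dual cone due to Iusem and Seeger [11].

(ii) Let $F:H\to H_2$ be any map with $F(u)-F(v)\in K_2$ and $\|F(u)-F(v)\|\le\|u-v\|$ whenever $u-v\in K_1$. Then $F$ is Lipschitz on $H$ with constant $\kappa(K_1,K_2)$. To see this, use the vectors $p,q$ of Remark 4.7 in place of $\alpha Ta,\beta Tb$.

When (M) fails, some trajectories outside $K$ grow in norm although no trajectory in $K$ does. We measure this growth by
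$$\gamma(K):=\sup\{\|e^{-tL}\|:t\ge0,\ L\in\mathbf Z(K),\ L\text{ copositive on }K\}.$$

**Corollary 5.4.** *Let $K$ be proper and $\bar\omega=\min\{\omega(K),\pi/2\}$. Then*
$$\frac1{\sin\bar\omega}\le\gamma(K)\le\kappa(K)\le\frac2{\sin\bar\omega}.$$
*If $K$ has constant width, the first two inequalities are equalities.*

*Proof.* Let $L\in\mathbf Z(K)$. The inclusion $e^{-tL}(K)\subseteq K$ for $t\ge0$ is known [4], [16], and can be seen as follows. Write a trajectory as $p-q$, where $p$ is its projection onto $K$. By (2.1) and (1.1),
$$\tfrac{d}{dt}\|q\|^2=2\langle q,Lp-Lq\rangle\le2\|L\|\,\|q\|^2,$$
so $q$ remains zero if it starts at zero. If $L$ is also copositive on $K$, it follows that $\|e^{-tL}\|_+\le1$. Hence $\gamma(K)\le\kappa(K)$. The last inequality follows from Theorem 5.1 and $\sin\bar\omega\le2\sin(\bar\omega/2)$.

For the first inequality we may assume $\omega(K)<\pi/2$. Take $f_0$ as in Proposition 2.1(iii), and put $u:=P_Kf_0$ and $T:=(u\otimes f_0)/\|u\|^2$. By (2.1) and (2.2), $T$ is an idempotent in $\Pi(K)$ with $\|T\|_+=1$. So $L=I-T$ is a copositive **Z**-transformation, and $e^{-tL}\to T$ as $t\to\infty$. Since $\|T\|=1/\|u\|\ge1/\sin\omega_0$, the inequality follows on letting $\omega_0\to\omega(K)$.

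For a cone of constant width, Theorem 5.1 gives $\kappa(K)=1/\sin\bar\omega$. ∎

## 6. Lyapunov inequalities, copositive and completely positive cones.

Let $n\ge2$, and let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. For a proper cone $\mathcal C\subseteq\mathbb R^n$ and $A\in\mathbf Z(\mathcal C)$, positive stability of $A$ is certified in [6, Theorem 3.8] by a matrix $D$ such that $D$ and $A^TD+DA$ are strictly copositive on $\mathcal C$. We determine the matrices $D$ for which the copositive Lyapunov inequality is always an ordinary one.

**Theorem 6.1.** *Let $\mathcal C$ be a proper cone in $\mathbb R^n$, and let $D\in\mathcal S^n$ satisfy $x^TDx>0$ for $0\ne x\in\mathcal C$. The following are equivalent:*

(a) *For every $A\in\mathbf Z(\mathcal C)$, if $A^TD+DA$ is copositive on $\mathcal C$, then it is positive semidefinite.*

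(b) *$D$ is positive definite and $D^{1/2}(\mathcal C)$ has constant width at least $\pi/2$.*

*When $n\ge3$ and $\mathcal C$ is not smooth, they are also equivalent to:*

(c) *$D$ is positive definite and $D(\mathcal C)=\mathcal C^*$.*

*In particular, for $\mathcal C=\mathbb R^n_+$ with $n\ge3$, Item (a) holds exactly when $D$ is diagonal.*

*Proof.* Assume (a). Taking $A=I$ shows that $D$ is positive semidefinite. Suppose that $Dk=0$ with $k\ne0$. Choose $0\ne u\in\mathcal C$ and $v\in\mathcal C^*$ with $v^Tk\ne0$, and let $A=I-\varepsilon uv^T\in\mathbf Z(\mathcal C)$. For small $\varepsilon>0$, the matrix $Y=A^TD+DA$ is copositive on $\mathcal C$. However, $k^TYk=0$ and $Yk=-\varepsilon(v^Tk)Du\ne0$, so $Y$ is not positive semidefinite. Thus (a) forces $D$ to be positive definite.

For such $D$, the map $A\mapsto L=D^{1/2}AD^{-1/2}$ takes $\mathbf Z(\mathcal C)$ onto $\mathbf Z(D^{1/2}(\mathcal C))$. Also $x^T(A^TD+DA)x=2\langle Ly,y\rangle$ for $y=D^{1/2}x$. Hence (a) and (b) are equivalent by Theorem 4.4.

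If $n\ge3$ and $\mathcal C$ is not smooth, Proposition 2.2 leaves only the width $\pi/2$ in (b). This means that $D^{1/2}(\mathcal C)$ equals its dual $D^{-1/2}(\mathcal C^*)$, which is (c). Finally, a matrix mapping $\mathbb R^n_+$ onto itself is monomial, and a positive definite monomial matrix is diagonal. ∎

Now let $\mathcal C$ be a closed convex cone with $\mathcal C-\mathcal C=\mathbb R^n$. Its *copositive cone* $\mathcal E$ consists of the matrices in $\mathcal S^n$ that are copositive on $\mathcal C$. Its *completely positive cone* $\mathcal K$ consists of the finite sums of matrices $uu^T$ with $u\in\mathcal C$. By [6, Proposition 2.2], these are mutually dual proper cones, and $\mathcal K\subseteq\mathcal S^n_+\subseteq\mathcal E$, where $\mathcal S^n_+$ is the positive semidefinite cone.

**Theorem 6.2.** *For $\mathcal C$ as above, the following are equivalent:*

(a) *$\mathcal E$ has property* (M).

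(b) *$\mathcal K$ has property* (M).

(c) *$\mathcal C\cup-\mathcal C=\mathbb R^n$.*

*Proof.* Under (c), both cones equal the self-dual cone $\mathcal S^n_+$. Conversely, either (a) or (b) gives $\theta(\mathcal E)+\theta(\mathcal K)=\pi$. So $\mathcal K$ has constant width $\varphi$, and $\varphi\le\pi/2$ because $\mathcal K\subseteq\mathcal S^n_+$.

Suppose that $\varphi<\pi/2$. Then $\mathcal C$ contains no two nonzero orthogonal vectors. It is therefore pointed, since a line in $\mathcal C$ and a further point of $\mathcal C$ would generate a half-plane. Take independent $u,v\in\mathcal C$, chosen on the two extreme rays if $n=2$. We claim that the cone generated by $uu^T$ and $vv^T$ lies in the boundary of $\mathcal K$.

For $n\ge3$ this holds because its elements are singular. For $n=2$, take nonzero $p,q\in\mathcal C^*$ with $p\perp u$ and $q\perp v$. Then $pq^T+qp^T$ is a nonzero element of $\mathcal E$ orthogonal to both $uu^T$ and $vv^T$. This proves the claim, which contradicts Proposition 2.2.

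Hence $\varphi=\pi/2$, so $\mathcal K=\mathcal E=\mathcal S^n_+$. Then every $xx^T$ is a sum of matrices $uu^T$ with $u\in\mathcal C$. Each such $u$ is a multiple of $x$, and (c) follows. ∎

Although (M) holds or fails for the two cones together, the size of the failure can be very different. Let $\mathcal E_n$ and $\mathcal K_n$ be the cones belonging to $\mathcal C=\mathbb R^n_+$, and put $\theta_n:=\theta(\mathcal E_n)$. It is known that $\theta_2=3\pi/4$ [9] and that $\theta_n\to\pi$ [5, Theorem 1].

**Corollary 6.3.** *For every $n\ge2$ and every closed convex cone $\mathcal C$ with $\mathcal C-\mathcal C=\mathbb R^n$,*
$$\gamma(\mathcal E)\le\kappa(\mathcal E)<\sqrt2.$$
*For the nonnegative orthant, as $n\to\infty$,*
$$\kappa(\mathcal E_n)=\sqrt2\,\sin\frac{\theta_n}2\to\sqrt2,\qquad\kappa(\mathcal K_n)=\frac1{\sqrt2\,\cos(\theta_n/2)}\ \ge\ \gamma(\mathcal K_n)\ \ge\ \frac1{\sin\theta_n}\to\infty.$$

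*Proof.* Since $\theta(\mathcal K)\le\pi/2$, we have $\pi/2\le\omega(\mathcal E)\le\theta(\mathcal E)<\pi$. For the orthant, $\theta(\mathcal K_n)=\omega(\mathcal E_n)=\pi/2$ and $\omega(\mathcal K_n)=\pi-\theta_n\le\pi/2$. Apply Theorem 5.1 and Corollary 5.4, noting that $\sin\theta_n\ge\sqrt2\cos(\theta_n/2)$. ∎

**A concluding remark.** For a proper cone, our results decide when $\gamma(K)=1$, give $\gamma(K)$ exactly when the width is constant, and determine it within a factor of two in general. We do not know its exact value for an arbitrary proper cone.
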